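\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\begin{document}

\title{A Weighted-Energy Proof of Oscillatory Synchronization for Multiple
Mechanical Systems With a Virtual Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Wang's theorem on the adaptive
synchronization of uncertain mechanical systems to a harmonic virtual leader.
The setting is the original one: the followers have the standard
Euler-Lagrange properties and know the leader's frequency, and the fixed
directed graph has a spanning tree rooted at the leader. We show that a
weighted sum of energies, one for each follower, is nonincreasing. The
weights come from a minimum principle on the graph, and Barbalat's lemma then
gives the convergence of the position and velocity errors for all positive
definite gains and all initial conditions. The proof uses neither the
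spectrum of the Laplacian nor the stability theory of linear systems.
\end{abstract}

\section{Introduction}

Agreement through feedback from neighbors is a basic problem in the control
of multi-agent systems \cite{OlfatiSaber,RenBeard}. The agreed motion may be
a rest point, as in the classical consensus problem, or an oscillation. For
the second case, Ren \cite{Ren} established the synchronization of identical
harmonic oscillators with velocity coupling on directed graphs.

Mechanical agents add nonlinearity and unknown parameters to this problem.
Some schemes deal with them by means of distributed observers
\cite{Mei,LiuHuang} or auxiliary oscillators \cite{Zhao}. The scheme of Wang
\cite{Wang} only adds an integral term to the reference velocity of the
Slotine-Li controller \cite{SlotineLi}. Theorem~1 of \cite{Wang} asserts
that, if the graph has a spanning tree rooted at a harmonic leader, the
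position and velocity of every follower approach those of the leader.

The proof in \cite{Wang}, the only one of this theorem known to us, has
several stages. The Laplacian is block-diagonalized by a similarity
transformation, and the poles of the reduced system are located through the
spectral results of \cite{RenBeard,Ren}. An input-output theorem for linear
systems is then applied twice, and a chain of boundedness arguments prepares
the use of Barbalat's lemma.

Lyapunov methods for directed graphs offer another route (see, e.g.,
\cite{Panteley}). Sums of storage functions, with or without weights, are
used in \cite{Chopra,Schaft,Lazri}. The closest tool to ours is Lemma~4 of
Li, Wen, Duan, and Ren \cite{Li}, which supplies a diagonal Lyapunov matrix
for leader-follower graphs. That lemma in turn rests on the Laplacian
spectrum, the theory of $M$-matrices, and Gershgorin's theorem.

In this paper, we prove Wang's theorem, with its controller and hypotheses
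unchanged, from one energy inequality. Each synchronization error behaves as
a forced oscillator, and the coupling affects its energy by at most a
Laplacian expression in the squared errors. A single scalar identity then
handles the whole graph. The weights in this identity are those of
\cite{Li}, and we derive them directly from the paths to the leader. Apart
from the existence and continuation of solutions of differential equations,
the only result we quote is Barbalat's lemma. The theorem and the individual
devices are known; our contribution is the shorter, self-contained proof.

\section{Preliminaries}

\subsection{Graph Theory}

The leader is vertex $0$ of a fixed directed graph, and the followers are
vertices $1,\dots,n$. An edge $(i,j)$ means that follower $i$ receives
information from agent $j$. We let $w_{ij}>0$ if $(i,j)$ is an edge, and
$w_{ij}=0$ otherwise. The graph has a \emph{spanning tree rooted at vertex
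$0$} if a directed path leads from each follower to vertex $0$. Throughout,
$\sum_i$ runs over $1,\dots,n$, $\sum_j$ runs over $0,\dots,n$, and $|\cdot|$
is the Euclidean norm.

\emph{Lemma 1:} If the graph has a spanning tree rooted at vertex $0$, then
there are $p_1,\dots,p_n>0$ such that
\begin{equation}
\label{weights}
\sum_i p_i\sum_j w_{ij}(u_i-u_j)=\sum_i u_i
\end{equation}
for all real $u_1,\dots,u_n$, where $u_0=0$.

\emph{Proof:} Define the $n\times n$ matrix $H$ by
$(Hu)_i=\sum_j w_{ij}(u_i-u_j)$. We claim that, entrywise, $Hu\ge0$ implies
$u\ge0$. Suppose that $\mu=\min_i u_i<0$, and follow a path from a minimizing
vertex to vertex $0$. Some edge $(i,j)$ of this path has $u_i=\mu<u_j$. Its
term in $(Hu)_i$ is negative and no term is positive, so $(Hu)_i<0$. This
proves the claim.

Applied to $\pm u$ with $Hu=0$, the claim shows that $H$ is invertible.
Applied to the columns of $H^{-1}$, it shows that they are nonnegative. None
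of them is zero, so the column sums $p^T=[1,\dots,1]H^{-1}$ are positive, and
$p^THu=\sum_i u_i$. \hfill$\blacksquare$

\subsection{Equations of Motion of Mechanical Systems}

Follower $i$ has configuration $q_i\in R^m$ and control torque $\tau_i$, and
obeys
\begin{equation}
\label{plant}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i .
\end{equation}
As in \cite{Wang}, the inertia matrix $M_i$, the Coriolis matrix $C_i$, and
the gravitational torque $g_i$ have the following properties.

\emph{Property 1:} $M_i$ is symmetric and uniformly positive definite.

\emph{Property 2:} $\dot M_i-2C_i$ is skew-symmetric.

\emph{Property 3:} There are a known regressor $Y_i$ and an unknown constant
vector $a_i$ such that, for all $\zeta,\dot\zeta\in R^m$,
\[
M_i(q_i)\dot\zeta+C_i(q_i,\dot q_i)\zeta+g_i(q_i)
=Y_i(q_i,\dot q_i,\zeta,\dot\zeta)a_i .
\]

We adopt the usual regularity, left implicit in \cite{Wang}: $M_i$ is
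continuously differentiable, and $C_i$, $g_i$, and $Y_i$ are continuous.

\section{Adaptive Oscillatory Synchronization}

We first recall the scheme of \cite{Wang}. The leader moves according to
\begin{equation}
\label{leader}
\ddot q_0=-\alpha q_0,\qquad \alpha>0 .
\end{equation}
Follower $i$ forms the reference velocity and the sliding vector
\begin{equation}
\label{ref}
\dot q_{r,i}=-\sum_j w_{ij}(q_i-q_j)-\alpha\int_0^t q_i(r)\,dr,
\qquad s_i=\dot q_i-\dot q_{r,i},
\end{equation}
and applies the control and adaptation laws
\begin{equation}
\label{control}
\tau_i=-K_is_i+Y_i\hat a_i,\qquad
\dot{\hat a}_i=-\Gamma_iY_i^Ts_i .
\end{equation}
Here $K_i$ and $\Gamma_i$ are symmetric positive definite, and
$Y_i=Y_i(q_i,\dot q_i,\dot q_{r,i},\ddot q_{r,i})$.

Set $e_0=0$ and introduce the errors
\[
e_i=q_i-q_0,\qquad
z_i=\int_0^t q_i(r)\,dr+\frac{\dot q_0}{\alpha},\qquad
\Delta a_i=\hat a_i-a_i .
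\]
Equations (\ref{leader}) and (\ref{ref}) give
\begin{equation}
\label{osc}
\dot z_i=e_i,\qquad
\dot e_i=-\alpha z_i-\sum_j w_{ij}(e_i-e_j)+s_i ,
\end{equation}
while (\ref{plant}), (\ref{control}), and Property 3 give
\begin{equation}
\label{mech}
M_i\dot s_i+C_is_i=-K_is_i+Y_i\Delta a_i,\qquad
\Delta\dot a_i=-\Gamma_iY_i^Ts_i .
\end{equation}

Let $x$ collect $q_0$, $\dot q_0$, and all the $z_i,e_i,s_i,\Delta a_i$. By
(\ref{osc}), $\dot e_i$ is a linear function of $x$. Hence so are the
arguments of $M_i$, $C_i$, and $Y_i$, namely $q_i=q_0+e_i$,
$\dot q_i=\dot q_0+\dot e_i$, $\dot q_{r,i}=\dot q_i-s_i$, and
$\ddot q_{r,i}=-\sum_j w_{ij}(\dot q_i-\dot q_j)-\alpha q_i$. Since $M_i$ is
invertible, the closed loop (\ref{leader}), (\ref{osc}), (\ref{mech}) has the
form
\begin{equation}
\label{auto}
\dot x=f(x)
\end{equation}
with $f$ continuous on the whole state space.

\emph{Remark 1:} The shift in $z_i$ is a leader-relative form of the one in
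\cite{Wang}. The vector $\sigma_E$ used there has the blocks
$-z_1,z_1-z_2,\dots,z_{n-1}-z_n$.

The next lemma is the energy balance of the oscillators (\ref{osc}).

\emph{Lemma 2:} Let the graph have a spanning tree rooted at vertex $0$, let
$p_i$ be as in Lemma 1, and put $E_i=|e_i|^2+\alpha|z_i|^2$. Then, along
(\ref{osc}),
\begin{equation}
\label{balance}
\sum_i p_i\dot E_i\le\sum_i\left(2p_ie_i^Ts_i-|e_i|^2\right).
\end{equation}

\emph{Proof:} The terms containing $\alpha$ cancel in $\dot E_i$. Since
$2e_i^Te_j\le|e_i|^2+|e_j|^2$,
\[
\dot E_i=2e_i^Ts_i-2\sum_j w_{ij}e_i^T(e_i-e_j)
\le 2e_i^Ts_i-\sum_j w_{ij}\left(|e_i|^2-|e_j|^2\right).
\]
Multiply by $p_i$, sum over $i$, and use (\ref{weights}) with $u_i=|e_i|^2$.
\hfill$\blacksquare$

We shall use Barbalat's lemma in the following form
\cite[Lemma~8.2]{Khalil}: if $h$ is uniformly continuous on $[0,\infty)$ and
$\int_0^t h(r)\,dr$ has a finite limit as $t\to\infty$, then $h(t)\to0$. For
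a vector $h$, it applies to each component.

\emph{Theorem 1 (\cite[Theorem~1]{Wang}):} Let the followers be as in
Section II-B, and let the graph have a spanning tree rooted at vertex $0$.
For all $\alpha>0$, all symmetric positive definite $K_i$ and $\Gamma_i$, and
all initial conditions, every maximal solution of
(\ref{plant})--(\ref{control}) exists for all $t\ge0$, is bounded, and
satisfies $q_i(t)-q_0(t)\to0$ and $\dot q_i(t)-\dot q_0(t)\to0$ as
$t\to\infty$, for $i=1,\dots,n$.

\emph{Proof:} Choose $k_i>0$ with $K_i\ge k_iI_m$. By (\ref{mech}) and
Property 2, the function
$V_i=\frac12s_i^TM_is_i+\frac12\Delta a_i^T\Gamma_i^{-1}\Delta a_i$ of
\cite{SlotineLi} satisfies
\[
\dot V_i=-s_i^TK_is_i+\tfrac12s_i^T(\dot M_i-2C_i)s_i\le-k_i|s_i|^2 .
\]
Define the total energy
\[
U=\sum_i\left(p_iE_i+\frac{2p_i^2}{k_i}V_i\right).
\]
Lemma 2 and the inequality
$2p_ie_i^Ts_i\le\frac12|e_i|^2+2p_i^2|s_i|^2$ yield
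\begin{equation}
\label{main}
\dot U\le\sum_i\left(2p_ie_i^Ts_i-|e_i|^2-2p_i^2|s_i|^2\right)
\le-\frac12\sum_i|e_i|^2 .
\end{equation}

Thus $U\le U(0)$, and the leader's energy $|\dot q_0|^2+\alpha|q_0|^2$ is
constant. By Property 1, $x$ is bounded, so the solution exists for all
$t\ge0$. By (\ref{auto}), $\dot x$ is bounded too. The signals $e_i$ and
$\dot e_i$, being linear functions of $x$, are therefore bounded and
Lipschitz in $t$.

Integrating (\ref{main}) gives $\int_0^\infty|e_i|^2dt\le2U(0)$, and
Barbalat's lemma with $h=|e_i|^2$ gives $e_i\to0$. Then
$\int_0^t\dot e_i\,dr=e_i(t)-e_i(0)$ converges, and the same lemma with
$h=\dot e_i$ gives $\dot e_i\to0$. \hfill$\blacksquare$

\emph{Remark 2:} Continuity of $C_i$, $g_i$, and $Y_i$ is needed only for the
existence of solutions. For a given locally absolutely continuous solution on
$[0,\infty)$, the proof goes through whenever $C_i$ and $Y_i$ are bounded on
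bounded sets. The proof in \cite{Wang} uses this same boundedness when it
estimates $\dot s_i$.

\emph{Remark 3:} The proof in \cite{Wang} can be shortened by starting from
(\ref{osc}) and keeping its linear-systems argument. One must then still
locate the eigenvalues of $H$, deduce that the roots of
$\det(\lambda^2I_n+\lambda H+\alpha I_n)$ lie in the open left half plane,
and transfer the estimates on $s_i$ through a stable linear system.
Alternatively, one can build a Lyapunov function on the matrix inequality
$PH+H^TP>0$, $P=\mathrm{diag}(p_i)$, of \cite[Lemma~4]{Li}, at the cost of
the theory behind that inequality. Lemmas 1 and 2 avoid all of these steps,
because the graph acts only on the scalars $|e_i|^2$.

\emph{Remark 4:} The claim in the proof of Lemma 1 is the classical minimum
principle for monotone matrices \cite{Berman}, and the passage from
$H^{-1}\ge0$ to positive weights is as in \cite{Li}. The estimate of the
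coupling term in Lemma 2 is familiar from passivity-based synchronization
\cite{Chopra}. For a single manipulator, the idea of adding a position-error
term to $V_i$ appears in \cite{Spong}.

\section{Illustrative Example}

Simulations of the controller can be found in \cite{Wang}. Here we use a
small network to show why the energies must be weighted. Take $n=2$, with
$w_{10}=1$, $w_{21}=w>0$, and no other edges, and consider a state with
$s_1=s_2=0$. Then
\[
\dot E_1=-2|e_1|^2,\qquad \dot E_2=-2w\,e_2^T(e_2-e_1).
\]
At $e_1=2e_2\ne0$, the unweighted sum has derivative
$\dot E_1+\dot E_2=2(w-4)|e_2|^2$, which is positive for $w>4$. The
construction in Lemma 1 gives $p_1=2$ and $p_2=1/w$. For every $w>0$ and all
$e_1,e_2$,
\[
2\dot E_1+\frac1w\dot E_2=-3|e_1|^2-|e_2|^2-|e_1-e_2|^2
\le-|e_1|^2-|e_2|^2 ,
\]
in agreement with (\ref{balance}). The weights belong to the analysis alone,
and the controller does not need to know them.

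\section{Conclusion}

We have given a short proof that Wang's adaptive scheme synchronizes
uncertain mechanical systems to a harmonic leader of known frequency, on any
fixed directed graph with a spanning tree rooted at that leader. A minimum
principle supplies positive weights, and the weighted energy does not
increase. This one inequality yields global existence, boundedness, and,
through Barbalat's lemma, the convergence of the position and velocity
errors.

\end{document}
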